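# On the Limits of Lowering the Droop Quota with an ILP Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker and Frank propose to replace the fixed quota in proportionality axioms by the smallest quota $\alpha n/k$ that a given approval profile admits. They show that six standard rules can miss the optimal $\alpha$ by $k^2/(k+1)^2$, and they recover the optimum for justified representation (JR) by integer linear programming (ILP). We show that, under standard complexity assumptions, this remedy fails for extended and proportional justified representation (EJR and PJR).

First, for every fixed rational $\alpha\in(0,1)$, deciding whether an $\alpha$-EJR or an $\alpha$-PJR committee exists is $\Sigma_2^p$-complete. The same holds for the quota $\lfloor n/(k+1)\rfloor$, although raising this quota by one voter guarantees existence. Second, under quasi-polynomial reductions, it is $\Sigma_2^p$-hard to tell whether the optimal $\alpha$ is $o(1)$ or $1-o(1)$. Hence, unless $\Sigma_2^p$ can be decided in quasi-polynomial time with an NP oracle, every deterministic polynomial-time rule with access to an ILP solver has a worst-case additive gap of $1-o(1)$. This is tight up to the $o(1)$ term.

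## 1 Introduction

In approval-based multiwinner voting, a quota specifies how many like-minded voters it takes to claim a seat. With $n$ voters and $k$ seats, the integral Droop quota $\lfloor n/(k+1)\rfloor+1$ can always be honored in polynomial time (Casey and Elkind, 2025). Many profiles admit a far smaller quota, and Becker and Frank (2025) therefore ask for the least $\alpha$ such that the quota $\alpha n/k$ is achievable. This problem is NP-hard, but for JR they solve it with a short ILP. Solvers are routinely used for NP-hard rules such as proportional approval voting (PAV) and Chamberlin–Courant (CC), so one would hope to treat EJR in the same way.

Verifying EJR is coNP-hard, but this alone does not rule out such an approach. At the Hare quota $n/k$ verification is just as hard, and yet an EJR committee is easy to find: one aims for the stronger, efficiently verifiable axiom EJR+.

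This shortcut loses a lot once the quota is minimized. Consider $k^2$ voters in a $k\times k$ grid, with $k\ge2$ and one candidate for each row and each column. Every voter approves her row and her column. If all rows are elected, everyone has a representative and no two voters agree on two candidates. Thus $\alpha$-EJR holds for every $\alpha>1/(2k)$.

In contrast, no committee satisfies $\frac12$-EJR+. If only rows or only columns are elected, some losing candidate has $k$ supporters with one representative each. Otherwise, some losing candidate has at least $k/2$ unrepresented supporters.

This raises the question of whether some other use of a solver finds the optimal EJR quota, or at least improves on Droop whenever a large improvement is possible.

**Our Contributions.** We give negative answers to both questions, for EJR as well as for the weaker axiom PJR. Deciding whether a quota is achievable is $\Sigma_2^p$-complete for every fixed rational $\alpha\in(0,1)$, and already one voter below the integral Droop quota. Consequently, there is no efficiently constructible ILP for this problem unless $\mathrm{NP}=\mathrm{coNP}$.

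Our main result concerns approximation. Assume that $\Sigma_2^p$ cannot be decided in quasi-polynomial time with an NP oracle, and take any deterministic rule that runs in quasi-polynomial time with such an oracle. Then there are instances on which an $o(1)$ fraction of the Droop quota is achievable for EJR, but the rule does not lower the Droop quota by a single voter, even for PJR. An additive gap tending to $1$, which Becker and Frank exhibit for six rules under JR, is thus unavoidable for this entire class under PJR and EJR. The class includes PAV, CC, and the rules that optimize the JR or EJR+ quota exactly.

| Setting | JR | PJR | EJR | EJR+ |
|---|---|---|---|---|
| Existence for fixed $\alpha\in(0,1)$ | NP-complete | **$\Sigma_2^p$-complete** | **$\Sigma_2^p$-complete** | NP-complete |
| Best additive gap with an NP oracle | $0$ | $\mathbf{1-o(1)}$ | $\mathbf{1-o(1)}$ | $0$ |

*Table 1: Bold entries are Theorem 5.1 and, under the assumption above, Corollary 6.2. The others follow from Becker and Frank (2025), who also prove NP-hardness for EJR.*

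## 2 Related Work

JR and EJR are due to Aziz et al. (2017), PJR to Sánchez-Fernández et al. (2017), and EJR+ to Brill and Peters (2023). Janson (2018) studies the thresholds that particular rules guarantee, and Casey and Elkind (2025) establish Droop versions of the axioms. Bardal et al. (2025) examine instance-dependent quotas for ranked ballots.

Our starting point is the paper of Becker and Frank (2025). Its hardness results for EJR are NP-hardness of existence and coNP-hardness of verification. Both are compatible with an exact algorithm that calls an ILP solver. We borrow three ideas from that paper: the grid in its worst-case example, the use of vertex cover, and the forcing of a candidate by voters who approve nobody else. The connection between cohesive groups and bicliques goes back to the verification results of Aziz et al. (2017, 2018).

The closest result at the second level of the polynomial hierarchy is by Ai and Tao (2026). They show that deciding the existence of a committee with *average* justified representation is $\Sigma_2^p$-complete. Like us, they give voters a base satisfaction. Janeczko and Faliszewski (2022) and Tao et al. (2025) prove hardness results for the proportionality degree and the EJR degree. These works strengthen what a cohesive group is owed at the Hare quota, whereas we keep the entitlement and lower the quota.

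Lastly, our approximation bound needs a hardness gap for dense subhypergraphs (Lemma 4.3). Such gaps originate in the quasi-random PCP of Khot (2006), of which Hair and Sahai (2026) give a deterministic version. Lemma 4.3 is a variant of Khot's construction, and we treat it as a tool rather than a contribution. We prove it in the appendix because the cited reductions take more than quasi-polynomial time.

## 3 Preliminaries

An instance $I$ consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_v\subseteq C$, and a committee size $k\le m$. A committee is a set $W$ of $k$ candidates. We write $[k]=\{1,\dots,k\}$, and logarithms are binary.

**Definition 3.1 (Objections).** Let $S\subseteq N$ be nonempty and let $\ell\in[k]$ satisfy $|\bigcap_{v\in S}A_v|\ge\ell$. The pair $(S,\ell)$ is

- an *EJR objection* to $W$ if $|A_v\cap W|<\ell$ for all $v\in S$;
- a *PJR objection* to $W$ if $|W\cap\bigcup_{v\in S}A_v|<\ell$;
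- a *JR objection* to $W$ if it is an EJR objection with $\ell=1$.

Its *strength* is $|S|/\ell$.

For $\Phi\in\{\mathrm{JR},\mathrm{PJR},\mathrm{EJR}\}$, let $Q^W_\Phi$ be the largest strength of a $\Phi$ objection to $W$, or $0$ if there is none. The committee *satisfies $\Phi$ at quota $q$* if $Q^W_\Phi<q$. The axiom $\alpha$-$\Phi$ is $\Phi$ at quota $\alpha n/k$. We set
$$Q^*_\Phi=\min_W Q^W_\Phi,\qquad \alpha^W_\Phi=\tfrac kn\, Q^W_\Phi,\qquad \alpha^*_\Phi=\tfrac kn\, Q^*_\Phi .$$
For JR and EJR these are the $\alpha$-values of Becker and Frank. The *additive gap* of $W$ is $\alpha^W_\Phi-\alpha^*_\Phi$. Every PJR objection is an EJR objection, so $Q^W_{\rm PJR}\le Q^W_{\rm EJR}$.

**Theorem 3.2 (Casey and Elkind, 2025).** *A committee $W$ with $Q^W_{\rm EJR}\le n/(k+1)$ always exists and can be computed in polynomial time.*

We reduce from the following $\Sigma_2^p$-complete problem (Stockmeyer, 1976). Given a Boolean circuit $\varphi(x,y)$, decide whether there is an $x$ for which $\varphi_x:=\varphi(x,\cdot)$ is unsatisfiable. If so, we call $\varphi$ a *yes-instance*, and otherwise a *no-instance*.

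Quasi-polynomial time means time $2^{(\log\nu)^{O(1)}}$ on inputs of size $\nu$. The class $\mathrm{QP}^{\rm NP}$ consists of the problems decidable in this time with an NP oracle. Such an oracle can simulate an ILP solver with polynomial overhead. By padding, $\Sigma_2^p\subseteq\mathrm{QP}^{\rm NP}$ would imply the collapse $\mathrm{NEXP}^{\rm NP}=\mathrm{EXP}^{\rm NP}$. All rules and reductions in this paper are deterministic.

## 4 Encoding Hypergraphs in Committees

We build an election in which the committee chooses $x$ and thereby selects a hypergraph that encodes $\varphi_x$. Strong objections then correspond to dense parts of this hypergraph.

### 4.1 Gap Reductions

A hypergraph $H$ on a vertex set $X$ is a list of edges from $X^d$, with repetitions allowed. An edge lies in $U\subseteq X$ if all its entries do. Let $\operatorname{den}(H,u)$ be the largest number of edges lying in a set of at most $u$ vertices.

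**Definition 4.1 (Gap Reduction).** A *gap reduction* takes an integer $\nu$ and a circuit of size at most $\nu$. It outputs a hypergraph $H$ with at most $M$ edges from $X^d$, and integers $0\le u<|X|$ and $1\le s<q\le M$, such that

- $\operatorname{den}(H,u)\ge q$ if the circuit is satisfiable;
- $\operatorname{den}(H,u)\le s$ otherwise.

The parameters $X,d,M,u,s,q$ depend only on $\nu$. The *cost* $\Lambda=\Lambda(\nu)$ is an upper bound on $\nu$, on the running time, and on $M|X|^d$.

**Lemma 4.2.** *There is a gap reduction of polynomial cost with $s=q-1$.*

*Proof.* Convert the circuit into an equisatisfiable 3-CNF formula with exactly $t\ge3$ clauses, where $t=\nu^{O(1)}$ depends only on $\nu$. Repeat clauses if necessary. The graph of Karp (1972) on $X=[t]\times[3]$ has a $t$-clique exactly if the formula is satisfiable. List each edge once, and take $u=t$ and $q=\binom t2$. ∎

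**Lemma 4.3.** *There is an absolute constant $c$ with the following property. For every fixed $j\in\mathbb N$ and $t=\lceil\log\nu\rceil^j$, there is a gap reduction, defined for all sufficiently large $\nu$, with $q/s\ge2^{\Omega(t)}$ and cost at most $2^{t(\log\nu)^c}$.*

The proof is in Appendix A.

### 4.2 The Election

The main difficulty is that the voters who constrain the committee must not have strong objections themselves. For example, $q$ voters with ballot $\{c,c'\}$ force the election of $c$ or $c'$. But if only one of the two is elected, they retain an objection of strength $q/2$, which destroys any gap larger than two. We therefore enforce choices through grids, in which no two voters share two candidates.

Similarly, we need many voters to have a large base satisfaction from a common pool of winners, without the pool making them cohesive. We achieve this by letting each of them disapprove one line of an affine plane.

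**Lemma 4.4.** *Fix a gap reduction. Given a circuit $\varphi(x,y)$ of size at most $\nu$, one can compute in time $\Lambda^{O(1)}$ positive integers $k_0,n_0$ with $(k_0+1)q\le n_0\le\Lambda^{O(1)}$ such that the following holds. For all integers*
$$k\ge n_0\qquad\text{and}\qquad n\ge n_0+(k-k_0)q,$$
*one can construct in time $(\Lambda n)^{O(1)}$ an instance with $n$ voters, committee size $k$, and $\alpha^*_{\rm JR}=0$, in which*

1. *$Q^*_{\rm EJR}<s+1$ if $\varphi$ is a yes-instance;*
2. *$Q^*_{\rm PJR}\ge q$ if $\varphi$ is a no-instance.*

*Proof.* Let $H_x$ be the hypergraph that the gap reduction produces for $\varphi_x$. Put $E=[M]\times X^d$. We identify $H_x$ with the set of pairs in $E$ consisting of a position in its edge list and the edge at that position. We call the elements of $E$ *types*.

**A graph whose minimum covers select $H_x$.** The map from $x$ to the indicator vector of $H_x\subseteq E$ is computed by a circuit that we can construct in time $\Lambda^{O(1)}$. Introducing a variable for each gate gives a 3-CNF formula $\psi$ with distinct output variables $(z_e)_{e\in E}$. Restricted to these variables, its satisfying assignments are exactly the indicator vectors of the sets $H_x$.

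We apply the standard reduction to vertex cover (Garey and Johnson, 1979). Each variable gives an edge between its two literals. Each clause gives a triangle whose corners are joined to the literals of the clause. Call the resulting simple graph $G$, and let $\tau$ be the number of variables plus twice the number of clauses.

The graph has at least $\tau$ edges, and every vertex cover has size at least $\tau$. A cover of size $\tau$ contains exactly one literal of each variable, and the assignments obtained in this way are exactly those that satisfy $\psi$. Let $o_e$ be the vertex of the literal $\neg z_e$. As $Z$ ranges over the covers of size $\tau$, the set
$$E(Z)=\{e\in E:o_e\notin Z\}$$
therefore ranges over exactly the hypergraphs $H_x$.

**Parameters.** Let $h=|X|-u$, and let $p$ be the smallest prime with $p\ge2\tau q+h(|E|+3)$. Set
$$R=|E|p^2,\qquad B=\lceil p^2/h\rceil,\qquad k_0=\tau R .$$
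Since $p/h\ge|E|+3$ and $h\le p$, we have
$$(h-1)B\le p^2-p^2/h+h\le p^2-p(|E|+2).\tag{1}$$

**Candidates.** There are three kinds.

- Every vertex $g$ of $G$ has a *block* $D_g$ of $R$ candidates.
- Every element of $X$ has $B$ *clones*.
- There are $k-k_0$ *party candidates*. We identify $p^2-p$ of them with the points of $\Pi=(\mathbb F_p\setminus\{0\})\times\mathbb F_p$ and call these the *pool*.

**Voters.** There are again three kinds.

- For every edge $\{g,g'\}$ of $G$ and every $(c,c')\in D_g\times D_{g'}$, there is a *grid voter* with ballot $\{c,c'\}$.
- For every $e\in E$ and each of the $p^2$ non-vertical lines of $\mathbb F_p^2$, there is a *line voter* of type $e$. She approves the block $D_{o_e}$, all clones of the vertices that do not occur in the edge of $e$, and the $(p-1)^2$ pool candidates that are not on her line.
- Every party candidate has $q$ *party voters* who approve only that candidate. We give one party candidate further such voters until there are $n$ voters in total.

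Let $n_0$ be the number of grid and line voters. Then $n_0\ge\tau R^2+R=(k_0+1)R\ge(k_0+1)q$. Moreover, $k\ge n_0\ge k_0+p^2$. Hence there are enough party candidates for the pool, and $p^2\in[k]$.

For a cover $Z$ of size $\tau$, let $W_Z$ consist of all party candidates and all blocks $D_g$ with $g\in Z$. This committee has size $k$ and represents every voter, so $\alpha^*_{\rm JR}=0$.

**Yes-instances.** Choose $Z$ such that $E(Z)=H_x$ with $\varphi_x$ unsatisfiable. Let $(S,\ell)$ be an EJR objection to $W_Z$, and put $T=\bigcap_{v\in S}A_v$. No party voter belongs to $S$, because her whole ballot is elected.

Suppose that $S$ contains a grid voter. She has a representative, so $\ell=2$ and $T$ is her ballot. No other grid voter has this ballot, and line voters have at least $(p-1)^2\ge2$ representatives. Thus $|S|=1$, and the strength is $1/2$.

Otherwise $S$ consists of line voters, so $|S|\le R$ and $\ell>(p-1)^2$. If some member has a type outside $E(Z)$, then her block is elected. In that case $\ell>R$, and the strength is below $1$. We may therefore assume that all types in $S$ belong to $H_x$. We claim that
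$$|S|\le sp^2.\tag{2}$$
This is clear if only one type occurs in $S$. If at least two occur, then $T$ contains only pool candidates and clones, and we distinguish two cases.

*Case 1: $|T\cap\Pi|\ge p|E|$.* Let $Y$ count the points of $T\cap\Pi$ on a uniformly random non-vertical line. Each point is on the line with probability $1/p$, so $\mathbb E Y\ge|E|$. For two distinct points, these events are independent if the first coordinates differ, and disjoint otherwise. Hence $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr[Y=0]\le1/|E|$. The line of every voter in $S$ avoids $T\cap\Pi$. So $S$ has at most $p^2/|E|$ voters of each type, and $|S|\le p^2$.

*Case 2: $|T\cap\Pi|<p|E|$.* Since $|T|\ge\ell>(p-1)^2$, the set $T$ contains more than $p^2-p(|E|+2)$ clones. By (1), these belong to at least $h$ different vertices of $X$. The edges of the types in $S$ avoid all these vertices, so they lie in a set of at most $u$ vertices. As $\operatorname{den}(H_x,u)\le s$, at most $s$ types occur in $S$. This proves (2).

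Finally, $p\ge2q\ge2(s+1)$ gives
$$(s+1)(p-1)^2-sp^2>p^2-2p(s+1)\ge0 .$$
Together with (2) and $\ell>(p-1)^2$, this shows that the strength is less than $s+1$.

**No-instances.** Assume for contradiction that some committee $W$ has no PJR objection of strength at least $q$. Then $W$ contains every party candidate, which leaves $\tau R$ further seats.

Let $Z$ be the set of vertices $g$ with $|D_g\setminus W|<q$. Suppose that an edge $\{g,g'\}$ has no endpoint in $Z$. One unelected candidate of $D_g$ and $q$ unelected candidates of $D_{g'}$ then determine $q$ unrepresented grid voters with a common candidate, which is impossible. So $Z$ is a vertex cover.

Each block of $Z$ takes at least $R-q+1$ seats. As $R>(\tau+1)(q-1)$, we have $(\tau+1)(R-q+1)>\tau R$, and hence $|Z|=\tau$. It follows that at most $\tau(q-1)<p$ members of $W$ are neither party candidates nor in a block of $Z$.

We have $E(Z)=H_x$ for some $x$, and $\varphi_x$ is satisfiable. Thus there are $q$ types in $E(Z)$ whose edges lie in a common set $U$ of at most $u$ vertices. Let $S$ consist of their $qp^2$ line voters. These voters all approve the at least $hB\ge p^2$ clones of $X\setminus U$.

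No member of $S$ approves a candidate in a block of $Z$, or a party candidate outside the pool. Therefore
$$\Big|W\cap\bigcup_{v\in S}A_v\Big|<(p^2-p)+p=p^2 .$$
So $(S,p^2)$ is a PJR objection of strength $q$, a contradiction. ∎

The next lemma places $q$ directly below the integral Droop quota.

**Lemma 4.5.** *For $k=n_0$ and $n=n_0+(k-k_0)q$, we have $q=\lfloor n/(k+1)\rfloor$ and $1-1/q\le qk/n\le1$.*

*Proof.* The number $n-(k+1)q=n_0-(k_0+1)q$ lies between $0$ and $k$. This gives the first claim and the upper bound. The lower bound follows from $n\le n_0+kq=k(q+1)$. ∎

## 5 Exact Computation of the Optimal $\alpha$-value

We first apply the construction with the polynomial gap reduction.

**Theorem 5.1.** *Let $\Phi\in\{\mathrm{PJR},\mathrm{EJR}\}$. The following problems are $\Sigma_2^p$-complete under polynomial-time reductions, and hardness holds even on instances with $\alpha^*_{\rm JR}=0$.*

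1. *For any fixed rational $\alpha\in(0,1)$, decide whether some committee satisfies $\alpha$-$\Phi$.*
2. *Decide whether some committee satisfies $\Phi$ at quota $\lfloor n/(k+1)\rfloor$.*

*Proof.* Both problems ask whether there is a committee such that no pair $(S,\ell)$ is a sufficiently strong objection. A given pair can be checked in polynomial time, so the problems are in $\Sigma_2^p$.

For hardness, combine Lemmas 4.2 and 4.4. Since $s+1=q$ and $Q^*_{\rm PJR}\le Q^*_{\rm EJR}$, the axiom $\Phi$ is satisfiable at quota $q$ exactly if $\varphi$ is a yes-instance. Lemma 4.5 now gives the second statement.

For the first statement, write $\alpha=a/b$ with positive integers $a<b$, and choose $k=an_0$ and $n=bqn_0$. Then $n-kq\ge n_0$, so this choice is admissible in Lemma 4.4, and $\alpha n/k=q$. ∎

By Theorem 3.2, the answer to the second problem is always yes if its quota is increased by one. A single voter thus separates a polynomial-time task from a $\Sigma_2^p$-complete one.

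**Corollary 5.2.** *Let $\Phi\in\{\mathrm{PJR},\mathrm{EJR}\}$, and fix a rational $\alpha\in(0,1)$.*

1. *Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm maps each instance to an ILP that is feasible exactly if an $\alpha$-$\Phi$ committee exists.*
2. *Unless $\mathrm P^{\rm NP}=\Sigma_2^p$, no polynomial-time algorithm with an NP oracle computes $\alpha^*_\Phi$ or a committee attaining it.*

*Proof.* ILP feasibility is in NP, so the first algorithm would give $\mathrm{coNP}\subseteq\Sigma_2^p\subseteq\mathrm{NP}$. The second would decide the first problem of Theorem 5.1: compare $\alpha^*_\Phi$ with $\alpha$, or ask the oracle whether the optimal committee violates $\alpha$-$\Phi$. ∎

## 6 Worst-Case Analysis of Oracle Rules

Lemma 4.4 preserves the ratio $q/s$ up to a factor of two, so it also yields hardness of approximation. Fix $\varepsilon\in(0,1)$ and define
$$\eta=\eta(I)=2^{-(\log nm)^{1-\varepsilon}} .$$

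**Theorem 6.1.** *Under quasi-polynomial-time reductions, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

1. *$\alpha^*_{\rm EJR}\le\eta$;*
2. *no committee satisfies PJR at quota $\lfloor n/(k+1)\rfloor$.*

*This holds on instances with $\alpha^*_{\rm JR}=0$ and $\lfloor n/(k+1)\rfloor\ge(1-\eta)\,n/k$. In particular, $\alpha^*_{\rm EJR}\ge\alpha^*_{\rm PJR}\ge1-\eta$ in the second case.*

*Proof.* Use Lemma 4.3 with $j=\lceil c/\varepsilon\rceil$, so that $(\log\nu)^c\le t^\varepsilon$. Apply Lemma 4.4 with $k$ and $n$ as in Lemma 4.5. The running time and $nm$ are at most $2^{O(t^{1+\varepsilon})}$, which is quasi-polynomial in $\nu$. It follows that
$$(\log nm)^{1-\varepsilon}=O(t^{1-\varepsilon^2})=o(t).$$
We may assume that $\nu$ is large, and then
$$\frac1q\le\frac{s+1}q\le\frac{2s}q\le2^{-\Omega(t)}\le\eta .$$
Lemma 4.5 gives $\lfloor n/(k+1)\rfloor=q\ge(1-\eta)n/k$. For a yes-instance, $\alpha^*_{\rm EJR}<(s+1)k/n\le(s+1)/q\le\eta$. For a no-instance, $Q^*_{\rm PJR}\ge q$, which is the second case. ∎

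**Corollary 6.2.** *Assume $\Sigma_2^p\not\subseteq\mathrm{QP}^{\rm NP}$, and consider any rule that outputs a committee in quasi-polynomial time with an NP oracle. There are arbitrarily large instances with $\alpha^*_{\rm EJR}\le\eta$ on which its output violates PJR at quota $\lfloor n/(k+1)\rfloor$ and has an additive gap of at least $1-2\eta$ for both PJR and EJR.*

*Proof.* Run the rule on an instance produced by the reduction of Theorem 6.1. Ask the oracle whether its output has a PJR objection of strength at least $q=\lfloor n/(k+1)\rfloor$. For no-instances, such an objection always exists. If there were none for all sufficiently large elections arising from yes-instances, then this procedure, with brute force on small elections, would show $\Sigma_2^p\subseteq\mathrm{QP}^{\rm NP}$.

Hence there are arbitrarily large elections with $\alpha^*_{\rm PJR}\le\alpha^*_{\rm EJR}\le\eta$ on which the output $W$ satisfies $\alpha^W_{\rm EJR}\ge\alpha^W_{\rm PJR}\ge qk/n\ge1-\eta$. ∎

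The rule of Theorem 3.2 has additive gap at most $k/(k+1)$ and uses no oracle. So the bound is tight up to the term $2\eta=o(1)$.

## 7 Conclusion

An ILP solver closes the gap to the optimal quota completely for JR and EJR+. For PJR and EJR, which lie between these two axioms, it improves the worst-case additive gap by at most $o(1)$, unless $\Sigma_2^p\subseteq\mathrm{QP}^{\rm NP}$.

Quasi-polynomial time enters only through Lemma 4.3. Any gap reduction of polynomial cost can be used in Lemma 4.4 instead, and it gives the corresponding gap under polynomial-time reductions. Our bound also approaches $1$ more slowly than the value $k^2/(k+1)^2$ known for specific rules under JR, and we do not determine the exact lower-order term. Finally, our grids rely on commonly approved candidates, so axioms based on weakly cohesive groups would need a different construction.

## A Omitted Proofs

We prove Lemma 4.3. As in Khot (2006), we start from the minimum distance problem, express it by homogeneous linear constraints on polynomials, and combine a low-degree test with a Hadamard encoding. We can afford edges of polylogarithmic size, which shortens the analysis. Apart from the symbols of Section 4.1, notation is local to this appendix. Throughout, $\nu$ is sufficiently large, and $o(1)$ refers to $\nu\to\infty$.

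We use two published results.

**Theorem A.1 (Austrin and Khot, 2010, Theorem 1.1 and Section 3.2).** *There are a rational $\gamma\in(0,1)$ and a deterministic polynomial-time algorithm with the following property. It maps a circuit to a binary linear code of some length $N_0$ and an integer $t_0\in[\gamma N_0,N_0]$. The minimum distance is at most $t_0$ if the circuit is satisfiable, and at least $(1+\gamma)t_0$ otherwise.*

**Theorem A.2 (Friedl and Sudan, 1995, Theorem 13).** *There is a constant $c'$ such that the following holds for every finite field with $|\mathbb F|\ge c'D$. Let $f:\mathbb F^{a}\to\mathbb F$, and let $z,\beta\in\mathbb F^a$ be independent and uniform. Suppose that $\omega\mapsto f(z+\omega\beta)$ has expected relative distance $\delta\le1/16$ from the nearest univariate polynomial of degree at most $D$. Then $f$ has relative distance at most $2\delta$ from a polynomial of total degree at most $D$.*

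### A.1 From Codes to Polynomials

Put $\delta_1=\gamma/200$ and $\delta_2=(1+\gamma/2)\delta_1\le1/100$. Choose $\sigma=\Theta(\log\nu)$, depending only on $\nu$, such that $2^\sigma\ge4N_0/(\gamma\delta_1)$ for all circuits of size at most $\nu$.

Repeat each coordinate of the code $\lfloor\delta_12^\sigma/t_0\rfloor$ times. The length is then at most $2^\sigma$, and we pad with zeros to exactly $2^\sigma$. The new relative distance is at most $\delta_1$ in the satisfiable case. Otherwise it is at least $(1+\gamma)(1-\gamma/4)\delta_1\ge\delta_2$. Write the new code as the kernel of a binary matrix $K$ whose rows and columns are indexed by $\{0,1\}^\sigma$.

Set
$$w=\sigma+2,\qquad D=3\sigma(2\sigma+2),\qquad\kappa=w(D+1)^3,\qquad r=20\kappa ,$$
and let $\mathbb F$ be the field of size $2^{20r}$. Let $\widetilde K(y,x)$ be the multilinear extension of $K$ over $\mathbb F$, where $y$ indexes the rows.

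A *test* is a triple $\theta=(x,y,b)\in\mathbb F^\sigma\times\mathbb F^\sigma\times\{0,1\}^\sigma$. Write $x^{i,0}$ and $x^{i,1}$ for $x$ with its $i$th coordinate set to $0$ and $1$, respectively. A map $P=(f,g_0,\dots,g_\sigma):\mathbb F^{2\sigma}\to\mathbb F^w$ *passes* $\theta$ if $f(b,0)=0$ and, for all $i\in[\sigma]$,
$$\begin{aligned}
f(x,y)&=f(x,0),\\
f(x,y)&=(1-x_i)f(x^{i,0},y)+x_if(x^{i,1},y),\\
g_0(x,y)&=\widetilde K(y,x)f(x,y),\\
g_i(x,y)&=g_{i-1}(x^{i,0},y)+g_{i-1}(x^{i,1},y),\\
g_\sigma(x,y)&=0 .
\end{aligned}\tag{3}$$
For fixed $\theta$, these are homogeneous linear equations in the values of $P$ at a list of $2\sigma+3$ *query points*.

**Lemma A.3.** *If the circuit is satisfiable, some nonzero polynomial map of degree at most $3\sigma$ passes at least a $1-\delta_1$ fraction of the tests. Otherwise, every nonzero polynomial map of degree at most $D$ passes at most a $1-\delta_2$ fraction.*

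*Proof.* In the satisfiable case, let $f$ be the multilinear extension, in $x$, of a nonzero codeword of relative weight at most $\delta_1$. Define the $g_i$ by the third and fourth lines of (3). Then
$$g_\sigma(x,y)=\sum_{b\in\{0,1\}^\sigma}\widetilde K(y,b)f(b,0).\tag{4}$$
This polynomial is multilinear in $y$ and vanishes on $\{0,1\}^\sigma$, so it is zero. Only the condition $f(b,0)=0$ can fail, and it does so with probability at most $\delta_1$.

Now let the circuit be unsatisfiable. If some equation in (3) is not a polynomial identity, then by the Schwartz–Zippel lemma $P$ passes with probability at most $(D+2\sigma)/|\mathbb F|\le1-\delta_2$.

Otherwise $f$ is multilinear in $x$ and independent of $y$. It is nonzero, since $f=0$ would force $P=0$. Equation (4) holds, so $(f(b,0))_b$ is a nonzero vector in the kernel of $K$ over $\mathbb F$. Apply to each entry an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that does not annihilate all entries. This gives a nonzero binary codeword whose support is contained in that of the vector. Hence $f(b,0)\ne0$ with probability at least $\delta_2$. ∎

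### A.2 The Hypergraph

Fix distinct $a_1,\dots,a_{2\sigma+3}\in\mathbb F$. For a test $\theta$, let $\pi_\theta:\mathbb F\to\mathbb F^{2\sigma}$ be the curve of degree at most $2\sigma+2$ that maps $a_i$ to the $i$th query point. A *view* consists of a test $\theta$ and vectors $\beta,\beta'\in\mathbb F^{2\sigma}$. It defines the map
$$\Gamma(\omega)=\pi_\theta(\omega_1)+\omega_2\beta+\omega_3\beta'\qquad(\omega\in\mathbb F^3).$$

For a uniformly random view and any function $\mu:\mathbb F^{2\sigma}\to[0,1]$, we have
$$\mathbb E_{\rm view}\Big[\big(\mathbb E_\omega\,\mu(\Gamma(\omega))-\mathbb E_z\,\mu(z)\big)^2\Big]\le 2/|\mathbb F| .\tag{5}$$
To see this, expand the square using independent $\omega$ and $\omega'$. With probability at least $1-2/|\mathbb F|$, the vectors $(\omega_2,\omega_3)$ and $(\omega'_2,\omega'_3)$ are linearly independent. In that case $\Gamma(\omega)$ and $\Gamma(\omega')$ are independent and uniform, and the term vanishes. All other terms are at most $1$.

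Let $\mathcal L_\theta$ be the linear space of polynomial maps $L:\mathbb F^3\to\mathbb F^w$ of degree at most $D$ whose values at the points $(a_i,0,0)$ satisfy the equations of $\theta$. Then $|\mathcal L_\theta|\le|\mathbb F|^\kappa$. If $P\circ\Gamma\in\mathcal L_\theta$, then $P$ passes $\theta$. The converse holds when $\deg P\le3\sigma$.

The vertex set is $X=\mathbb F^{2\sigma}\times\mathbb F^w$, and we put $u=\lfloor(\frac12+D/|\mathbb F|)\,|X|\rfloor$. A random edge is generated as follows.

1. Choose a view and points $\omega^1,\dots,\omega^r\in\mathbb F^3$ independently and uniformly.
2. Let $V=\{(L(\omega^1),\dots,L(\omega^r)):L\in\mathcal L_\theta\}\subseteq(\mathbb F^w)^r$, and choose $(\lambda_1,\dots,\lambda_r)$ uniformly from $V^\perp$.
3. Output the edge $\big((\Gamma(\omega^i),\lambda_i)\big)_{i\in[r]}$.

For $U\subseteq X$, let $\operatorname{val}(U)$ be the probability that this edge lies in $U$.

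**Lemma A.4.** *If the circuit is satisfiable, some $U$ with $|U|\le u$ has $\operatorname{val}(U)\ge(2-\delta_1)2^{-r}$. Otherwise, every $U$ with $|U|\le u$ has $\operatorname{val}(U)\le(2-\delta_2+o(1))2^{-r}$.*

*Proof.* Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. For $z\in\mathbb F^{2\sigma}$ and $\xi\in\mathbb F^w$, define
$$\widehat U_z(\xi)=\mathbb E_\lambda\big[\mathbf 1[(z,\lambda)\in U]\,(-1)^{\operatorname{Tr}\langle\lambda,\xi\rangle}\big].$$
Parseval's identity gives
$$\sum_{\xi\ne0}\widehat U_z(\xi)^2=\widehat U_z(0)\big(1-\widehat U_z(0)\big)\le\tfrac14 .\tag{6}$$
The character indexed by $(\xi_1,\dots,\xi_r)$ has mean $1$ on $V^\perp$ if this vector is in $V$, and mean $0$ otherwise. Given the view and the points $\omega^i$, the edge therefore lies in $U$ with probability
$$\sum_{(\xi_1,\dots,\xi_r)\in V}\ \prod_{i=1}^r\widehat U_{\Gamma(\omega^i)}(\xi_i).\tag{7}$$

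**Satisfiable case.** Take $P$ from Lemma A.3, and let $U=\{(z,\lambda):\operatorname{Tr}\langle\lambda,P(z)\rangle=0\}$. The map $P$ vanishes on at most a $3\sigma/|\mathbb F|$ fraction of the points, so $|U|\le u$. All coefficients $\widehat U_z(\xi)$ are nonnegative, and those at $\xi=0$ and $\xi=P(z)$ are at least $\frac12$. Thus the zero vector always contributes at least $2^{-r}$ to (7).

If $P$ passes $\theta$, then $(P(\Gamma(\omega^i)))_i$ belongs to $V$. If this vector is nonzero, it contributes at least another $2^{-r}$. If it is zero, the edge lies in $U$ with certainty. Hence $\operatorname{val}(U)\ge(2-\delta_1)2^{-r}$.

**Unsatisfiable case.** Fix $U$ with $|U|\le u$. For a view and $L\in\mathcal L_\theta$, put
$$\rho_L=\mathbb E_\omega\big|\widehat U_{\Gamma(\omega)}(L(\omega))\big| .$$
Each vector in $V$ comes from at least one $L$, and the points $\omega^i$ are independent. So (7) yields
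$$\operatorname{val}(U)\le\mathbb E_{\rm view}\sum_{L\in\mathcal L_\theta}\rho_L^r .$$
Let $\zeta=|\mathbb F|^{-1/10}=4^{-r}$. We split the sum into three parts.

*The zero map.* We apply (5) to $\mu(z)=\widehat U_z(0)$, whose mean is at most $\frac12+D/|\mathbb F|$. The function $\rho\mapsto\rho^r$ is increasing and $r$-Lipschitz on $[0,1]$, so
$$\mathbb E\rho_0^r\le2^{-r}+r\big(D/|\mathbb F|+\sqrt{2/|\mathbb F|}\big)=(1+o(1))2^{-r}.$$

*Nonzero maps with $\rho_L\le\zeta$.* These contribute at most $|\mathbb F|^\kappa\zeta^r=|\mathbb F|^{-\kappa}=o(2^{-r})$.

*Nonzero maps with $\rho_L>\zeta$.* Call these maps *heavy*. By Schwartz–Zippel, any $J$ distinct nonzero maps take distinct nonzero values on all but a $J^2D/|\mathbb F|$ fraction of $\mathbb F^3$. By Jensen's inequality and (6), they satisfy
$$\sum\rho_L^2\le\tfrac14+J^3D/|\mathbb F| .$$
For $J=\zeta^{-2}$ heavy maps, this would give $1\le\frac14+D\zeta^4$, which is false. So there are fewer than $\zeta^{-2}$ heavy maps, and $\sum_{\rm heavy}\rho_L^2\le\frac14+D\zeta^4$. Their contribution is therefore at most
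$$\big(\tfrac14+D\zeta^4\big)^{r/2}=(1+o(1))2^{-r}.$$

Call a view *good* if some nonzero $L\in\mathcal L_\theta$ has $\rho_L>0.499$. In a view that is not good, the heavy maps contribute at most $0.499^{r-2}=o(2^{-r})$. Altogether,
$$\operatorname{val}(U)\le\big(1+\Pr[\text{good}]+o(1)\big)2^{-r}.\tag{8}$$

It remains to show that $\Pr[\text{good}]\le1-\delta_2+o(1)$. Since $\delta_2\le0.01$, we may assume that $\Pr[\text{good}]\ge0.99$.

Let $\xi^*(z)$ be a nonzero $\xi$ that maximizes $|\widehat U_z(\xi)|$. By (6), this maximum is at most $\frac12$, and every other nonzero $\xi$ has $|\widehat U_z(\xi)|\le8^{-1/2}<0.36$. For each good view, fix a witnessing map $L$. It vanishes on at most a $D/|\mathbb F|$ fraction of the points, so
$$0.499<\rho_L\le\tfrac12-0.14\Pr_\omega[L(\omega)\ne\xi^*(\Gamma(\omega))]+D/|\mathbb F| .$$
Hence $L$ and $\xi^*\circ\Gamma$ differ on at most a $0.01$ fraction of the points.

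Set $L=0$ for the other views. Over a random view and a random $\omega$, the probability of disagreement is at most $0.02$. It is at most $1/32$ after conditioning on $\omega_3\ne0$. For fixed $\theta$, $\omega_1$, and $\omega_3\ne0$, the map $\omega_2\mapsto\Gamma(\omega)$ is a line with independent uniform base point and direction. Moreover, $L$ has degree at most $D$ in $\omega_2$. Theorem A.2 thus applies to each coordinate of $\xi^*$. It gives a polynomial map $P$ of degree at most $D$, each coordinate of which is within distance $1/16$ of the corresponding coordinate of $\xi^*$.

By (5), Chebyshev's inequality, and a union bound, all but an $O(w/|\mathbb F|)$ fraction of the views have the following property: each coordinate of $P\circ\Gamma$ is within distance $1/4$ of that of $\xi^*\circ\Gamma$. In a good view with this property, each coordinate of $P\circ\Gamma$ agrees with that of $L$ on more than half of $\mathbb F^3$. Both have degree at most $D(2\sigma+2)<|\mathbb F|/2$, so $P\circ\Gamma=L$.

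Such views exist, so $P\ne0$. In each of them $P$ passes the test. Lemma A.3 now gives $\Pr[\text{good}]\le1-\delta_2+o(1)$, and (8) completes the proof. ∎

### A.3 Amplification

*Proof of Lemma 4.3.* Generate $(\lambda_1,\dots,\lambda_r)$ as the image of a uniform vector of $\mathbb F^{wr}$ under a linear map onto $V^\perp$. Listing one edge for each outcome of the random choices gives a hypergraph $H_0$ with $M_0=2^{\sigma^{O(1)}}$ edges. The number $M_0$ depends only on $\nu$, and $H_0$ can be constructed in time $2^{\sigma^{O(1)}}$. Put
$$q_0=\big\lceil(2-\delta_1)2^{-r}M_0\big\rceil,\qquad s_0=\big\lfloor\big(2-\tfrac{\delta_1+\delta_2}2\big)2^{-r}M_0\big\rfloor\ge1 .$$
By Lemma A.4, $\operatorname{den}(H_0,u)$ is at least $q_0$ in the satisfiable case and at most $s_0$ otherwise. The ratio $q_0/s_0$ is at least an absolute constant greater than $1$.

Let $H$ consist of all concatenations of $t$ edges of $H_0$, on the same vertex set. Then $\operatorname{den}(H,u)=\operatorname{den}(H_0,u)^t$. We take $M=M_0^t$, $d=rt$, $q=q_0^t$, and $s=s_0^t$. This gives $q/s\ge2^{\Omega(t)}$ at cost $2^{t\sigma^{O(1)}}$, where the exponent of $\sigma$ is an absolute constant. ∎
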